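\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\bx}{{\bf X}}
\newcommand{\by}{{\bf Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hS}{\hat S}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Screening with clusters of correlated variables:\\
lower bounds and the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable screening in a Gaussian linear model when the covariates are clustered without using the response and at most $L$ clusters are then selected. Suppose that one of the $p$ variables is active, that its coefficient is known, and that some unrestricted method screens it to $K$ candidates. Give the cluster method twice the signal-to-noise ratio. We show that, in the worst case over designs, its smallest possible screening set has size
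$p^{1-\Theta(\log(2L)/\log K)}$,
for $L\le K$ and $K$ between a constant and a small power of $p$. The lower bound covers every clustering or hierarchy and every selection rule. It holds on a design where ranking by marginal correlation needs only $K$ variables. At equal signal-to-noise ratio there is a sharp threshold: a single cluster of size $o(p)$ can asymptotically match the coverage of $K$ freely chosen variables, for all designs, if and only if $\log K=o(\sqrt{\log p})$. With two active variables, we give an example where $K$ is bounded but a small number of clusters must contain a positive fraction of all variables.
\end{abstract}

\section{Introduction}

When covariates are numerous and strongly correlated, the first task of a regression analysis is often to shorten the list of candidates. We work with the linear model
\begin{equation}\label{mod}
\by=\bx\beta^0+{\boldsymbol\eps},\qquad {\boldsymbol\eps}\sim{\cal N}_n(0,\sigma^2I),
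\end{equation}
where $\bx$ is a fixed $n\times p$ design with columns $\bx^{(j)}$, and $S_0$ denotes the support of $\beta^0$. A screening method should return a small set $\hS$ which is likely to contain $S_0$.

B\"uhlmann, R\"utimann, van de Geer and Zhang (2013) approach this in two steps. They cluster the columns of $\bx$, and they select a few whole clusters with the cluster representative Lasso (CRL) or the cluster group Lasso (CGL). A sparse estimator can then retain many variables which the data cannot tell apart. Their guarantees assume that the design has suitable clusters, for example tight ones or ones with small canonical correlations between them.

We ask how far such guarantees can be extended by better clustering and better selection. One might hope that whenever a short screening list exists, a few well-chosen clusters give a list of comparable length. This fails by a wide margin, already for one active variable. There are designs where $K$ variables suffice, with $K$ a constant, while any single cluster which is likely to contain the active variable has at least $p^{1-C/\log K}$ elements. We also show that this exponent has the right order.

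\subsection{Relation to other work and new contribution}

Groups which are fixed before the response is seen also underlie hierarchical testing (Meinshausen, 2008) and group knockoffs (Dai and Barber, 2016). Wang et al.\ (2020), Spector and Janson (2022) and Gablenz and Sabatti (2023) let the response influence which groups are reported. Appendix A of Spector and Janson (2022) gives a two-variable example where the best partition depends on the unknown signal size. In our examples the signal size is known, and a hierarchy does not help. We know of no earlier lower bound for $|\hS|$ which applies to all clusterings.

Mathematically, the closest work concerns locality-sensitive hashing (Indyk and Motwani, 1998; Panigrahy, 2006; Motwani et al., 2007), extraction of common randomness (Bogdanov and Mossel, 2011) and replicable learning (Hopkins et al., 2024; Larsen et al., 2026; Zhang, 2026). From it we take two ideas: random hashing builds stable partitions, and expansion of small sets rules them out. The replicability papers bound the sample size needed for a prescribed accuracy. Our problem has an additional constraint. The design must expand at all scales up to nearly $p$, although the data narrow the active variable down to as few as a constant number of candidates.

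We meet both requirements with the $\mathbb Z_2$-homology cover of an expander of large girth. The embedding of such covers into Hilbert space is due to Arzhantseva et al.\ (2012). Our main technical step is a logarithmic Sobolev inequality for the cover, proved with uniform spanning trees. For the related lamplighter walk, see Abakumov et al.\ (2013).

Theorem \ref{lower} gives the lower bound and Theorem \ref{upper} the matching upper bound. Theorem \ref{equal} treats equal signal strength, and Proposition \ref{two} treats two active variables. All proofs are collected in Section \ref{proofs}.

\section{Clustering and selection of clusters}\label{setup}

Except in Section \ref{sec.two}, exactly one variable is active. We write $\PP_{j,b}$ for the distribution when $\beta^0_j=b>0$. Under $\PP_b$, the active index $J$ is uniform on $\{1,\ldots,p\}$. Replacing $b$ by $\sqrt k\,b$ multiplies the signal-to-noise ratio by $k$; for integer $k$ this amounts to observing $k$ replicates of the experiment.

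A \emph{procedure} is a set $\hS=\hS(\by,U)$, where $U$ is an independent randomization. It may depend on $\bx$, on $\sigma$ and on the size of the coefficient. Its \emph{coverage} is the probability that $J\in\hS$.

\begin{defi}
A procedure is an $L$-cluster procedure if there is a family ${\cal G}(U)$ of subsets of $\{1,\ldots,p\}$, not depending on $\by$, such that any two members are disjoint or nested, and $\hS$ is always a union of at most $L$ members.
\end{defi}

Thus ${\cal G}$ may be a partition or a whole dendrogram, and the response may decide at which levels the dendrogram is cut. The number $L$ measures the sparsity of the selection step. Selecting exactly the active cluster corresponds to $L=1$. At the other extreme, every procedure with $|\hS|\le K$ is a $K$-cluster procedure with singleton clusters.

We denote by $\Phi$ the standard normal distribution function. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change between statements.

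\section{Theoretical results for cluster-based screening}

\subsection{A design on which all clusterings are poor}

\begin{theo}\label{lower}
Let $2\le K\le p$ and $n\ge C\log p$. There exist a design $\bx$ of rank at most $C\log p$, with $\|\bx^{(j)}\|_2^2=n$ for all $j$, and a number $b\asymp\sigma\sqrt{\log(p)/n}$ with the following properties.
\begin{enumerate}
\item Let $\hS_{\rm marg}$ consist of $K$ variables with the largest values of $\by^T\bx^{(j)}$. For all $j$ and all $b'\ge b$,
\[
\PP_{j,b'}[j\in\hS_{\rm marg}]\ge1-4/\sqrt K.
\]
\item For all $k\ge1$, all $0\le\epsilon\le1$ and every $L$-cluster procedure,
\begin{equation}\label{main}
\PP_{\sqrt k\,b}\big[J\in\hS,\ |\hS|\le p^{1-\epsilon}\big]\le3\sqrt L\,K^{-c_k\epsilon},
\qquad c_k=c\,\Phi(-3\sqrt k).
\end{equation}
\end{enumerate}
\end{theo}

The proof is in Section \ref{pf.lower}. The method in statement 1 is marginal screening, as in Fan and Lv (2008), for a positive coefficient.

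Fix $k$, $L$ and $\epsilon>0$. A large constant $K$ then makes the coverage in statement 1 close to one and the bound (\ref{main}) close to zero, for all $p\ge K$. If instead $K=\lceil p^\delta\rceil$ with $\delta>0$ fixed, every $L$-cluster procedure with $|\hS|=o(p)$ has coverage tending to zero.

\subsection{The cluster Lasso methods}

For a partition $G_1,\ldots,G_q$, the CRL is the Lasso applied to the cluster means of the columns. The CGL minimizes
\[
\|\by-\bx\beta\|_2^2/n+\lambda\sum_{r=1}^qw_r\|\bx^{(G_r)}\beta_{G_r}\|_2/\sqrt n.
\]
Both report the union of the clusters with non-zero coefficients. Minimizers need not be unique. We adopt the convention that one with the fewest selected clusters is reported.

\begin{corr}\label{lasso}
Take the design of Theorem \ref{lower} and any partition which does not depend on $\by$. Let the tuning parameter and weights be positive; they may depend on $\by$. With the convention above, the CRL and the CGL satisfy
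\[
\PP_{\sqrt k\,b}\big[J\in\hS,\ |\hS|\le p^{1-\epsilon}\big]\le C\sqrt{\log p}\;K^{-c_k\epsilon}.
\]
\end{corr}

The proof is in Section \ref{pf.cor}. For fixed $k$ and $\epsilon>0$, and $K=\lceil(\log p)^{1/(c_k\epsilon)}\rceil$, the bound tends to zero. Marginal screening then succeeds with polylogarithmically many variables, while neither method succeeds with $p^{1-\epsilon}$ variables, whatever clustering is used.

\subsection{A matching clustering for arbitrary designs}

No condition on the design is needed for the next result.

\begin{theo}\label{upper}
Let $k>1$ and $0<\xi<1$. There are $c',C'>0$, depending only on $k$ and $\xi$, such that the following holds. Let $2\le K\le\sqrt p$ and $1\le L\le K$. For every design, every $b>0$ and every procedure $\hS_0$ with $|\hS_0|\le K$, there is an $L$-cluster procedure $\hS$, based on a random partition, with
\[
|\hS|\le C'L\,p^{1-c'\log(2L)/\log K}
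\]
and
\[
\PP_{j,\sqrt k\,b}[j\in\hS]\ge\PP_{j,b}[j\in\hS_0]-\xi\quad\mbox{for all }j.
\]
\end{theo}

The proof is in Section \ref{pf.upper}. To combine the two theorems, consider all $n$, $\bx$ and $b$ for which some procedure with at most $K$ variables has coverage at least $0.95$ under $\PP_b$. Let $M(p,K,L)$ be the smallest $m$ such that each of these problems admits an $L$-cluster procedure with $|\hS|\le m$ and coverage at least $0.9$ under $\PP_{\sqrt2\,b}$.

\begin{corr}\label{rate}
There are absolute constants $a_0,a_1,a_2>0$ such that, for $6400\le K\le p^{a_0}$ and $1\le L\le K$,
\[
p^{1-a_2\log(2L)/\log K}\ \le\ M(p,K,L)\ \le\ p^{1-a_1\log(2L)/\log K}.
\]
\end{corr}

The proof is in Section \ref{pf.cor}.

\subsection{A comparison at equal signal strength}

Theorem \ref{upper} gives the cluster procedure slightly more signal than its competitor. For one selected cluster, we can say exactly when a reduction to $o(p)$ variables is guaranteed without this advantage.

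\begin{theo}\label{equal}
For integers $1\le K_p\le p$, the following are equivalent as $p\to\infty$.
\begin{enumerate}
\item[(a)] $\log K_p=o(\sqrt{\log p})$.
\item[(b)] For every sequence of designs (with any $n$), coefficients $b$ and procedures $\hS_0$ with $|\hS_0|\le K_p$, there are $1$-cluster procedures with $|\hS|\le m_p=o(p)$ and
\[
\PP_b[J\in\hS]\ge\PP_b[J\in\hS_0]-o(1).
\]
\end{enumerate}
\end{theo}

The proof is in Section \ref{pf.equal}. In particular, Theorem \ref{upper} is false for $k=1$. Necessity of (a) comes from the orthogonal design, where the scale $\sqrt{\log p}$ is familiar from coding theory (Polyanskiy et al., 2011). The sufficiency part shows that no pattern of correlations lowers this threshold.

\subsection{Two active variables}\label{sec.two}

With two active variables, linear dependence can make different supports indistinguishable. Then no amount of additional signal gives an analogue of Theorem \ref{upper}.

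\begin{prop}\label{two}
Let $r\ge2$. For all large odd $n$ there exist a design with entries $\pm1$ and $p=rn$, and a family of pairs of variables, with the following properties. Let $S_0$ be uniform on this family, and let both coefficients equal $b$.
\begin{enumerate}
\item If $b\ge2\sigma\sqrt{\log n}$, some procedure with $|\hS|=2r$ has $\PP[S_0\subseteq\hS]\ge1-1/n$.
\item For all $b,\gamma>0$, every $L$-cluster procedure has
\[
\PP[S_0\subseteq\hS,\ |\hS|\le\gamma p]\le0.6+50\gamma L^2+8L/\sqrt r.
\]
\end{enumerate}
\end{prop}

The proof is in Section \ref{pf.two}. For $L\le\sqrt r/80$, covering $S_0$ with probability $0.9$ thus requires sets of size at least $p/(250L^2)$.

\section{Conclusions}

Guarantees for cluster Lasso methods assume that good clusters exist. Our results show that this assumption cannot be replaced by the mere feasibility of screening. For one active variable and doubled signal-to-noise ratio, selecting $L$ clusters reduces the number of candidates by a factor $p^{\Theta(\log(2L)/\log K)}$ in the worst case, in the range of Corollary \ref{rate}. To do better on the design of Theorem \ref{lower}, a method must select more groups, use groups which overlap without being nested, or form its groups with the help of the response.

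The positive results use the size of the coefficient, and we do not claim efficient algorithms for them. We have not optimized the constants or their dependence on $k$.

\section{Proofs}\label{proofs}

Put $y=\by/\sigma$ and $x_j=b\bx^{(j)}/\sigma$. Under $\PP_{j,\sqrt k\,b}$ we have $y=\sqrt k\,x_j+Z$ with $Z$ standard normal. We write $|\cdot|$ for the Euclidean norm of a vector. For two normal distributions with identity covariance and means at distance $D$, the minimum of the densities has integral $2\Phi(-D/2)\le e^{-D^2/8}$, and the $\chi^2$-divergence is $e^{D^2}-1$.

The lower bounds use the following reduction. Fix $U$ and $m$. The maximal members of ${\cal G}(U)$ among those of size at most $m$ are disjoint. If $|\hS|\le m$, then $\hS$ is covered by at most $L$ of them. It therefore suffices to bound the coverage of rules which choose at most $L$ sets from a fixed disjoint family of sets of size at most $m$.

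\subsection{Proof of Theorem \ref{lower}}\label{pf.lower}

Let $\Ent(g)=\EE[g\log g]-\EE g\log\EE g$. Norms and expectations on finite sets refer to the uniform distribution. Besides the matrix-tree theorem and the operator monotonicity of the logarithm, we use four known results.

\begin{enumerate}
\item[(F1)] For every prime $q\ge13$ with $q\equiv1\pmod4$ there is a connected $6$-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices, girth at least $2\log_5q$, and second largest adjacency eigenvalue at most $2\sqrt5$ (Lubotzky et al., 1988).
\item[(F2)] Suppose that a graph has maximal degree at most $6$, and that at least $h|W|$ edges leave each set $W$ of at most half the vertices. Then the second smallest eigenvalue of its Laplacian is at least $h^2/12$ (Mohar, 1989).
\item[(F3)] For independent uniform signs $z_e$, one has $\|\sum_Fa_F\prod_{e\in F}z_e\|_4^2\le\sum_F3^{|F|}a_F^2$ (Bonami, 1970).
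\item[(F4)] Let $P$ be a symmetric Markov kernel on a finite set and $\Delta=I-P$. If $\rho\,\Ent(f^2)\le\langle f,\Delta f\rangle$ for all $f$, then $\|(e^{-t\Delta})^{\otimes\ell}g\|_2\le\|g\|_{1+e^{-4\rho t}}$ for all $t\ge0$, $\ell$ and $g$. This is Gross's theorem with tensorization and duality; see Diaconis and Saloff-Coste (1996, Lemma 3.2 and Theorem 3.5).
\end{enumerate}

Let $\Gamma=(V,E)$ be a graph from (F1), with $N$ vertices and $3N$ edges. Its girth $g$ satisfies $12^g\ge5^{3g/2}\ge N$. The non-zero eigenvalues of its Laplacian lie in $[3/2,12]$.

For $\omega\subseteq E$, let $\partial\omega$ be the set of vertices of odd degree in $\omega$. Fix $o\in V$ and define
\[
\Omega_v=\{\omega\subseteq E;\ \partial\omega=\{o\}\sd\{v\}\},\qquad\Omega=\bigcup_{v\in V}\Omega_v.
\]
The sets $\Omega_v$ are distinct cosets of the cycle space over $\mathbb F_2$. Hence $|\Omega|=N2^{2N+1}$ and $N\le\log|\Omega|\le2N$.

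Let $P$ be the walk which moves from $\omega\in\Omega_v$ to $\omega\sd\{e\}$, where $e$ is uniform among the six edges at $v$. If $e=uv$, the new state lies in $\Omega_u$. The kernel $P$ is symmetric, and we put $\Delta=I-P$.

The first lemma says that few elements of $\Omega$ are close to a given one.

\begin{lemma}\label{growth}
For every $\omega\in\Omega$, $\ \sum_{\omega'\in\Omega}72^{-|\omega\sd\omega'|}\le4$.
\end{lemma}

Proof. Let $\omega\in\Omega_v$. Each $\omega\sd\omega'$ is an edge-disjoint union of a path starting at $v$, possibly empty, and a set of cycles. There are at most $6^i$ such paths of length $i$, and at most $N6^i$ cycles of length $i$. No cycle is shorter than $g$. The sum is therefore at most
\[
\Big(\sum_{i\ge0}12^{-i}\Big)\exp\Big(N\sum_{i\ge g}12^{-i}\Big)\le\frac{12}{11}\,e^{12/11}<4.\tag*{$\Box$}
\]

\begin{lemma}\label{lsi}
For every $f:\Omega\to\mathbb R$, $\ \Ent(f^2)\le840N\langle f,\Delta f\rangle$.
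\end{lemma}

Proof. For $F\subseteq E$, put $\psi_F(\omega)=(-1)^{|F\cap\omega|}$. Call two edge sets equivalent if their symmetric difference is a cut of $\Gamma$. Let ${\cal F}$ contain one set of minimal cardinality from each class. The cuts form the orthogonal complement of the cycle space, so $\{\psi_F;\ F\in{\cal F}\}$ is an orthonormal basis on each $\Omega_v$.

\emph{Step 1: spanning trees.} Let $T$ be a uniform spanning tree of $\Gamma$. We claim that
\begin{equation}\label{tree}
\pi_F:=\PP[T\cap F=\emptyset]\ge2^{-10|F|}\qquad(F\in{\cal F}).
\end{equation}
By minimality, $F$ contains at most half the edges of any cut. By the eigenvalue bound, at least $3|W|/4$ edges of $\Gamma$ leave any $W$ with $|W|\le N/2$. Thus (F2) applies to $\Gamma-F$ with $h=3/8$.

Let $\Lambda$ and $\Lambda_F$ be the Laplacians of $\Gamma$ and $\Gamma-F$, restricted to vectors with sum zero. Then $\Lambda_F\succeq(3/256)I\succeq2^{-10}\Lambda$. The matrix-tree theorem gives $\pi_F=\det(\Lambda^{-1/2}\Lambda_F\Lambda^{-1/2})$. Since $\Lambda-\Lambda_F$ has rank at most $|F|$, at most $|F|$ eigenvalues of this matrix differ from one. This proves (\ref{tree}).

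\emph{Step 2: an inequality on $\Omega_v$.} Let $\phi=\sum_{F\in{\cal F}}a_F\psi_F$ on $\Omega_v$. Then $\phi=\EE_T\phi_T$, where
\[
\phi_T=\sum_{F\in{\cal F}:\,F\cap T=\emptyset}\frac{a_F}{\pi_F}\psi_F.
\]
Every subset of $E\setminus T$ extends in exactly one way, by edges of $T$, to an element of $\Omega_v$. The coordinates outside $T$ are therefore independent and uniform on $\Omega_v$. By convexity, (F3) and (\ref{tree}),
\[
\|\phi\|_4^2\le\EE_T\|\phi_T\|_4^2\le\sum_F3^{|F|}a_F^2/\pi_F\le\langle\phi,3072^{A}\phi\rangle,
\]
where $A$ is the operator with $A\psi_F=|F|\psi_F$.

For a positive function $w$, the Cauchy--Schwarz inequality now gives $\langle\phi,w\phi\rangle\le\|w\|_2\langle\phi,3072^A\phi\rangle$ for all $\phi$. Taking logarithms in this operator inequality, we obtain
\[
\langle\phi,(\log w)\phi\rangle\le\|\phi\|_2^2\log\|w\|_2+\log(3072)\langle\phi,A\phi\rangle.
\]
Letting $w$ decrease to $|\phi|$, and using $2\log(3072)<17$, yields
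\begin{equation}\label{fibre}
\Ent_{\Omega_v}(\phi^2)\le17\sum_F|F|a_F^2.
\end{equation}

\emph{Step 3: the Dirichlet form.} Write $f=\sum_Fa_F(v)\psi_F$ on $\Omega_v$. Put $s_F(e)=-1$ for $e\in F$ and $s_F(e)=1$ otherwise. As $\psi_F(\omega\sd\{e\})=s_F(e)\psi_F(\omega)$, Parseval's identity gives
\begin{equation}\label{dir}
6N\langle f,\Delta f\rangle=\sum_FR_F,\qquad R_F=\sum_{e=uv\in E}\big(a_F(u)-s_F(e)a_F(v)\big)^2.
\end{equation}
Fix $F$, let $h=|a_F|$, and let $\bar h$ be the mean of $h$ over $V$. The eigenvalue bound gives
\begin{equation}\label{poinc}
N\Var(h)\le\sum_{uv\in E}(h(u)-h(v))^2\le R_F.
\end{equation}
Let $F'$ be the symmetric difference of $F$ and the cut defined by $\{v;\ a_F(v)<0\}$. Then $|F'|\ge|F|$, and each edge $uv\in F'$ contributes $(h(u)+h(v))^2$ to $R_F$. By the triangle inequality and (\ref{poinc}),
\[
2\bar h\sqrt{|F'|}\le\sqrt{R_F}+\Big(\sum_{uv\in E}(h(u)+h(v)-2\bar h)^2\Big)^{1/2}\le(1+\sqrt{12})\sqrt{R_F}.
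\]
So $|F|\bar h^2\le5R_F$. Since $|F|\le3N$, (\ref{poinc}) also gives $|F|\Var(h)\le3R_F$. Hence
\begin{equation}\label{signed}
|F|\,\EE_v[a_F(v)^2]\le8R_F.
\end{equation}

\emph{Step 4: combining the bounds.} Let $\nu(v)=(\sum_Fa_F(v)^2)^{1/2}$. The chain rule for entropy reads
\[
\Ent(f^2)=\EE_v\Ent_{\Omega_v}(f^2)+\Ent_V(\nu^2).
\]
By (\ref{fibre}) and (\ref{signed}), the first term is at most $136\sum_FR_F$. For the second, we may assume $f\ne0$. Using $\log u\le u-1$ and $\max\nu^2\le N\EE\nu^2$, we get
\[
\Ent_V(\nu^2)\le\frac{\Var(\nu^2)}{\EE\nu^2}\le4N\Var(\nu)\le4N\sum_F\Var(|a_F|)\le4\sum_FR_F.
\]
The third inequality holds because the Euclidean norm is $1$-Lipschitz, and the last one is (\ref{poinc}). Now apply (\ref{dir}).\hfill$\Box$

For $\omega\in\Omega$, let $x(\omega)\in\{-3,3\}^E$ be equal to $-3$ exactly on $\omega$. For $\omega\in\Omega^\ell$, let $x(\omega)$ be the concatenation of these vectors.

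\begin{lemma}\label{small}
Let $\ell\ge0$, let $\omega$ have the uniform distribution $\mu$ on $\Omega^\ell$, and let $y=\sqrt k\,x(\omega)+Z$. Put $\theta=\Phi(-3\sqrt k)$ and $\kappa=\theta/(1680N)$. Then, for all $G\subseteq\Omega^\ell$,
\[
\EE\big[\PP[\omega\in G\,|\,y]^2\big]\le\mu(G)^{1+\kappa}.
\]
\end{lemma}

Proof. The case $\ell=0$ is trivial. For $\ell=1$, put $\hat f(y)=\EE[f(\omega)|y]$, and define the positive semidefinite operator $Q$ by $\langle f,Qf\rangle=\EE\hat f(y)^2$. Let $(\omega,\omega')$ be a stationary step of $P$, and let $\varphi_\omega$ be the density of $y$ given $\omega$. The means of $\varphi_\omega$ and $\varphi_{\omega'}$ are at distance $6\sqrt k$, so $\int\min(\varphi_\omega,\varphi_{\omega'})=2\theta$. Therefore
\begin{align*}
\langle f,(I-Q)f\rangle&=\frac12\EE\int\Big\{\varphi_\omega\,(f(\omega)-\hat f)^2+\varphi_{\omega'}\,(f(\omega')-\hat f)^2\Big\}\,dy\\
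&\ge\frac\theta2\,\EE(f(\omega)-f(\omega'))^2=\theta\langle f,\Delta f\rangle.
\end{align*}
Thus $0\preceq Q\preceq I-\theta\Delta\preceq e^{-\theta\Delta}$.

For general $\ell$ the corresponding operator is $Q^{\otimes\ell}$, and tensor powers preserve the order of positive semidefinite operators. By Lemma \ref{lsi} and (F4), with $\rho=1/(840N)$,
\[
\langle1_G,Q^{\otimes\ell}1_G\rangle\le\|(e^{-\theta\Delta/2})^{\otimes\ell}1_G\|_2^2\le\mu(G)^{2/(1+e^{-2\rho\theta})}=\mu(G)^{1+\tanh(\rho\theta)}.
\]
Finally, $\tanh(\rho\theta)\ge\rho\theta/2=\kappa$.\hfill$\Box$

{\bf Proof of Theorem \ref{lower}.} Consecutive primes congruent to $1$ modulo $4$ have bounded ratio. We can therefore choose $\Gamma$ with
\[
3\log p/\log K\le N\le C\log p/\log K.
\]
Let $d=\lceil\log p/\log|\Omega|\rceil$. Then $Nd\asymp\log p$. Also $d\le1+(\log K)/3$, so that $4^d\le4\sqrt K$.

Index the variables by the first $p$ elements of $\Omega^d$ in a lexicographic order. Let $x_j$ be the corresponding vector $x(\omega)$, padded with zeros to length $n$. Put $b=\sigma\sqrt{27Nd/n}$ and $\bx^{(j)}=\sigma x_j/b$. The columns have squared norm $n$, and the rank is at most $3Nd$.

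For statement 1, suppose that $x_i$ and $x_j$ differ in $t\ge1$ coordinates. Since they have the same norm,
\[
\PP_{j,b'}[y^Tx_i\ge y^Tx_j]\le\Phi(-3\sqrt t)\le e^{-9t/2}\le72^{-t}.
\]
By Lemma \ref{growth}, the expected number of $i$ with $y^Tx_i\ge y^Tx_j$, including $j$ itself, is at most $4^d\le4\sqrt K$. Markov's inequality gives the claim.

For statement 2, let $m=p^{1-\epsilon}$. Fix $U$ and apply the reduction to disjoint sets. Divide $\Omega^d$ into slices according to the first component. Each slice has $p_0=|\Omega|^{d-1}$ elements, and $p_0<p\le|\Omega|p_0$.

Let $\omega$ be uniform on one slice, and generate $y$ with mean $\sqrt k\,x(\omega)$. Elements which do not index a variable are never covered. The disjoint sets meet the slice in sets $G$ with $\mu(G)\le m/p_0$. By the Cauchy--Schwarz inequality and Lemma \ref{small} with $\ell=d-1$, any rule which chooses at most $L$ of them covers $\omega$ with probability at most
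\[
\Big(L\sum_G\EE\big[\PP[\omega\in G\,|\,y]^2\big]\Big)^{1/2}\le\sqrt L\,(m/p_0)^{\kappa/2}\le\sqrt{2L}\,p^{-\epsilon\kappa/2}.
\]
Here we used $|\Omega|^\kappa\le2$. The variables occupy at most $2p/p_0$ slices, so the coverage for uniform $J$ is at most twice this bound. Since $\kappa\log(p)/2\ge c\theta\log K$, we obtain (\ref{main}).\hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}\label{pf.upper}

We first note that successful screening limits the number of variables in a ball.

\begin{lemma}\label{ball}
Let $\hS_0$ be a procedure with $|\hS_0|\le K$. Call $j$ good if $\PP_{j,b}[j\in\hS_0]\ge\xi$. Every ball of radius $r$ contains $x_j$ for at most $K\xi^{-2}e^{r^2}$ good indices $j$.
\end{lemma}

Proof. Let $z$ be the centre, and let $\PP_z$ refer to $y\sim{\cal N}(z,I)$. For a good $j$ with $x_j$ in the ball, the Cauchy--Schwarz inequality gives $\xi^2\le e^{r^2}\PP_z[j\in\hS_0]$. Sum over $j$.\hfill$\Box$

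The next lemma is a hashing scheme with several probes. The calculation for (\ref{hash2}) is a finite version of the Poisson matching lemma of Li and Anantharam (2021).

\begin{lemma}\label{hash}
For every $t>0$ there are random labels $h(1),\ldots,h(p)$ and random sets ${\cal H}(1),\ldots,{\cal H}(p)$ of at most $L$ labels such that, for all $i$ and $j$,
\begin{align}
\PP[h(i)=h(j)]&\le\exp\{-|x_i-x_j|^2/(8t)\},\label{hash1}\\
\PP[h(j)\notin{\cal H}(i)]&\le(\chi^2+\chi)/L,\qquad\chi=(e^{|x_i-x_j|^2/t}-1)^{1/2}.\label{hash2}
\end{align}
\end{lemma}

Proof. The bisecting hyperplanes of all pairs of distinct points $x_i,x_j$ cut $\mathbb R^n$ into finitely many open cells. These are the labels. Let $\pi_j(u)>0$ be the probability of cell $u$ under ${\cal N}(x_j,tI)$. Take independent standard exponential variables $E_u$. Index $j$ orders the cells by increasing $E_u/\pi_j(u)$. Let $h(j)$ be the first cell, and let ${\cal H}(j)$ consist of the first $L$ cells, or of all cells if there are fewer.

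The label $h(j)$ has distribution $\pi_j$, so $\PP[h(i)=h(j)]\le\sum_u\min(\pi_i(u),\pi_j(u))$. On each cell, one of the two normal densities dominates the other. The sum is thus the integral of their minimum, which gives (\ref{hash1}).

Now condition on $h(j)=u$. Then $T=E_u/\pi_j(u)$ and the variables $E_v-\pi_j(v)T$, $v\ne u$, are independent standard exponentials. Put $R(u)=\pi_j(u)/\pi_i(u)$. Cell $v$ precedes $u$ in the order of $i$ exactly when $E_v<\pi_i(v)R(u)T$. The expected number of such cells is at most
\[
\sum_v\big(\pi_i(v)R(u)-\pi_j(v)\big)_+\le(R(u)-1)_++\delta,
\]
where $\delta$ is the total variation distance between $\pi_i$ and $\pi_j$. By data processing, $\sum_u\pi_i(u)(R(u)-1)^2\le\chi^2$, and hence $2\delta\le\chi$. Moreover,
\[
\sum_u\pi_j(u)(R(u)-1)_+=\sum_u\pi_i(u)(R(u)-1)_+^2+\delta\le\chi^2+\delta.
\]
So on average at most $\chi^2+\chi$ cells precede $h(j)$ in the order of $i$. Markov's inequality gives (\ref{hash2}).\hfill$\Box$

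{\bf Proof of Theorem \ref{upper}.} Put
\[
D^2=\frac{8\log(3K/\xi)}{k-1},\qquad\eta=\frac{\xi^2}{50},\qquad t=\max\Big\{1,\frac{D^2}{\eta\log(2L)}\Big\},\qquad m_0=6\xi^{-3}p^{1-1/(32t)}.
\]
Draw the labels of Lemma \ref{hash} independently of the data. Cluster the good variables of Lemma \ref{ball} by their labels, and leave the others as singletons.

We split the response by adding noise, a standard device (see Rasines and Young, 2023). With an independent standard normal vector $Z'$, let
\[
y_1=(y+\sqrt{k-1}\,Z')/\sqrt k,\qquad y_2=(\sqrt{k-1}\,y-Z')/\sqrt k.
\]
Under $\PP_{j,\sqrt k\,b}$ these vectors are independent, with identity covariance and means $x_j$ and $\sqrt{k-1}\,x_j$. Apply $\hS_0$ to $y_1$. If the result is empty, select nothing. Otherwise let $\hat J$ minimize $|y_2-\sqrt{k-1}\,x_i|$ over $i\in\hS_0$. Select the clusters of good variables whose labels lie in ${\cal H}(\hat J)$ and whose sizes are at most $m_0$.

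Then $|\hS|\le Lm_0$. Since $K\ge2$ and $L\le K$, we have $1/(32t)\ge c'\log(2L)/\log K$, which gives the bound on the size.

The claim about coverage is trivial if $j$ is not good. If $j$ is good and $j\in\hS_0$, then $j$ can be missed in only three ways.

First, $|x_{\hat J}-x_j|>D$. Given $y_1$, this has probability at most $Ke^{-(k-1)D^2/8}=\xi/3$.

Second, $|x_{\hat J}-x_j|\le D$ but $h(j)\notin{\cal H}(\hat J)$. The labels are independent of $(\hS_0,\hat J)$, and $\chi^2\le(2L)^\eta-1\le2\eta L$. By (\ref{hash2}), the probability is at most $2\eta+\sqrt{2\eta}\le\xi/3$.

Third, the cluster of $j$ has more than $m_0$ elements. Apply Lemma \ref{ball} to the ball around $x_j$ with $r^2=(\log p)/4$, and apply (\ref{hash1}) outside this ball. The expected size of the cluster is at most
\[
\xi^{-2}p^{3/4}+p^{1-1/(32t)}\le\xi m_0/3.
\]
So this event also has probability at most $\xi/3$.\hfill$\Box$

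\subsection{Proofs of Corollaries \ref{lasso} and \ref{rate}}\label{pf.cor}

For Corollary \ref{lasso}, take a minimizer with the fewest selected clusters. Let $f_r$ be the contribution of the selected cluster $r$ to the fitted vector. Suppose that $\sum_ru_rf_r=0$ with $u\ne0$, and multiply the coefficients of cluster $r$ by $1+tu_r$. The fit does not change. On the interval where all factors are non-negative, the penalty is affine in $t$ and has a minimum at the interior point $t=0$. It is therefore constant. At a finite endpoint of the interval one cluster drops out, a contradiction. Hence the $f_r$ are linearly independent, and Theorem \ref{lower} applies with $L={\rm rank}(\bx)\le C\log p$.

For Corollary \ref{rate}, note that $4/\sqrt K\le0.05$, so the design of Theorem \ref{lower} is admissible. Write $M(p,K,L)=p^{1-\epsilon}$. Then (\ref{main}) with $k=2$ gives $0.9\le3\sqrt L\,K^{-c_2\epsilon}$, and so $\epsilon\le2\log(2L)/(c_2\log K)$. In the other direction, Theorem \ref{upper} with $k=2$ and $\xi=0.05$ gives
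\[
M(p,K,L)/p\le C'L\,(2L)^{-c'\log p/\log K}.
\]
For $a_0$ small enough, the factor $C'L$ is absorbed by halving $c'$.\hfill$\Box$

\subsection{Proof of Theorem \ref{equal}}\label{pf.equal}

Write $H=\log p$ and $K=K_p$.

\emph{(a) implies (b).} Put $\lambda=\log K+\log H=o(\sqrt H)$. Let $w_j(y)$ be the posterior probability of $J=j$. Define ${\cal C}=\{j;\ w_j(y)\ge e^{-\lambda}\}$ and the event ${\cal E}=\{J\in{\cal C}\}$. Then $|{\cal C}|\le e^\lambda$, and
\[
\PP_b[{\cal E}]\ge\PP_b[J\in\hS_0]-Ke^{-\lambda}=\PP_b[J\in\hS_0]-1/H.
\]
If ${\cal C}$ is empty, select nothing. Otherwise draw $\hat J$ from the posterior conditioned on ${\cal C}$. On ${\cal E}$, the pair $(J,\hat J)$ is exchangeable. Let $D=|x_{\hat J}-x_J|$. Since $\EE_{j,b}\sqrt{w_i/w_j}=e^{-|x_i-x_j|^2/8}$, Markov's inequality and a union bound give
\begin{equation}\label{crude}
\PP_b[{\cal E},\ D>4\sqrt H]\le p\,e^{\lambda/2-2H}\to0.
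\end{equation}

We need a better bound near any fixed point $z$. We claim that, for $a>0$,
\begin{equation}\label{convex}
\PP_b\big[{\cal E},\ D^2>a(|z-x_J|+|z-x_{\hat J}|)\big]\le2\lambda/a.
\end{equation}
Condition on $J=j$ with $x_j\ne z$. Let $e=(z-x_j)/|z-x_j|$ and $I=\{i;\ (x_i-x_j)^Te>a\}$. If ${\cal E}$ occurs and $\hat J\in I$, then
\[
\max_{i\in I}\log(w_i/w_j)=\max_{i\in I}\big\{Z^T(x_i-x_j)-|x_i-x_j|^2/2\big\}\in[-\lambda,\lambda].
\]
With the other components of $Z$ fixed, this maximum increases at rate at least $a$ in $Z^Te$. So $Z^Te$ is confined to an interval of length at most $2\lambda/a$. It follows that
\[
\PP_b\big[{\cal E},\ (x_{\hat J}-x_J)^T(z-x_J)>a|z-x_J|\big]\le\lambda/a.
\]
By exchangeability, the same holds with $J$ and $\hat J$ interchanged. The two inner products add up to $D^2$, which proves (\ref{convex}).

Fix a large constant $B$. Choose a maximal family of disjoint closed balls of radius $B\sqrt H$, each containing $x_j$ for at least $p/B$ indices $j$. There are at most $B$ balls. Draw $\tau$ uniformly from $[2B\sqrt H,3B\sqrt H]$. Call $j$ \emph{inner} if $x_j$ is within distance $\tau$ of one of the centres, and \emph{outer} otherwise. By (\ref{crude}), the probability that ${\cal E}$ occurs and $J$ and $\hat J$ have different types is at most $4/B+o(1)$.

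Apply (\ref{convex}) to each centre with $a=(\lambda\sqrt H)^{1/2}$, so that $\lambda/a\to0$ and $a=o(\sqrt H)$. On ${\cal E}$, outside an event of probability $o(1)$, an inner $J$ has
\[
D^2\le a(6B+4)\sqrt H=o(H).
\]

Define good indices as in Lemma \ref{ball}, for the procedure ${\cal C}$ and $\xi=1/B$. The probability that ${\cal E}$ occurs and $J$ is not good is at most $1/B$. Use two independent copies of Lemma \ref{hash} with $L=1$: one with $t=H/B$ for the inner type, and one with $t=BH$ for the outer type. Cluster the good variables by type and label, and leave the others as singletons. Select the cluster with the type of $\hat J$ and the label in ${\cal H}(\hat J)$, provided it has at most $p/\sqrt B$ elements.

Outside the events already excluded, $D^2/t\le16/B$ for both types when $p$ is large. By (\ref{hash2}), the label is then wrong with probability $O(B^{-1/2})$.

It remains to bound the cluster sizes. For a good inner $j$, Lemma \ref{ball} with $r^2=H/2$ and (\ref{hash1}) bound the expected size by $e^\lambda B^2\sqrt p+pe^{-B/16}$. For an outer $j$, maximality shows that fewer than $p/B$ points lie within distance $B\sqrt H$ of $x_j$. The expected size is then at most $p/B+pe^{-B/8}$. Both bounds are at most $2p/B$ for large $B$ and all large $p$. So the size limit is exceeded with probability at most $2/\sqrt B$.

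The total loss of coverage is $O(B^{-1/2})+o(1)$. Letting $B\to\infty$ slowly enough proves (b).

\emph{(b) implies (a).} Suppose that $\log K\ge\delta\sqrt H$ along a subsequence, with $\delta>0$. We may decrease $K$ to $\lceil e^{\delta\sqrt H}\rceil$. Take $n=p$ and $x_j=ae_j$, where $e_j$ is the $j$th unit vector and $a=\sqrt{2H}$.

Let $v=\sqrt{2\log(p/K)}$. The expected number of inactive coordinates of $y$ above $v$ is at most $K/v$, and $a-v\ge\delta/\sqrt2$. Hence the $K$ largest coordinates have coverage at least $\Phi(\delta/\sqrt2)-o(1)$.

Now consider a rule which selects one set $\hat G$ from a fixed disjoint family of sets of size at most $\gamma p$. Put $u=\sqrt{2H-2\log H}$ and $W_j=e^{ay_j-a^2/2}1\{y_j\le u\}$. Let $\EE_0$ refer to $y\sim{\cal N}(0,I)$. Under this distribution the $W_j$ are independent, with $\EE_0W_j\le1$ and $W_j\le e^{u^2/2}=p/H$. A change of measure gives
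\[
\PP_b[J\in\hat G,\ y_J\le u]=\frac1p\EE_0\sum_{j\in\hat G}W_j\le\gamma+\frac1p\Big(\sum_G\Var_0\sum_{j\in G}W_j\Big)^{1/2}\le\gamma+H^{-1/2}.
\]
Also $\PP_b[y_J>u]=\Phi(a-u)\to1/2$. For $\gamma\to0$ the coverage is thus at most $1/2+o(1)$, and (b) fails.\hfill$\Box$

\subsection{Proof of Proposition \ref{two}}\label{pf.two}

For large $n$ there is a $2r$-regular multigraph on $n$ vertices which is a union of $r$ Hamilton cycles and whose second largest adjacency eigenvalue is at most $3\sqrt r$ (Friedman, 2008, the model ${\cal H}_{n,2r}$). Consequently, a vertex set $W$ spans at most $r|W|^2/n+\frac32\sqrt r\,|W|$ edges.

The observations are the vertices and the variables are the $p=rn$ edges. The column of an edge equals $1$ at both endpoints and alternates in sign along the rest of its Hamilton cycle. This is possible because $n$ is odd. The two edges of a cycle which meet at $v$ have columns adding up to $2e_v$. Let $S_0$ be this pair, for a uniform vertex $v$ and an independent uniform cycle.

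Then $\by=2be_v+{\boldsymbol\eps}$. The largest coordinate of $\by$ is at $v$, except with probability at most $ne^{-b^2/\sigma^2}$. Reporting the $2r$ edges at that vertex proves statement 1.

For statement 2, fix $U$ and reduce to disjoint sets $G$ of size at most $\gamma p$. Given $v$ and $\by$, the cycle is still uniform. So the conditional probability of covering $S_0$ is at most the fraction of the edges at $v$ which are selected.

Let $W_G$ be the set of vertices incident to at least $r/(5L)$ edges of $G$. The selected sets with $v\notin W_G$ together cover at most a fraction $1/10$ of the edges at $v$. Moreover $|W_G|\le10L|G|/r$, so $|W_G|\le10L\gamma n$ and $\sum_G|W_G|\le10Ln$. The number of edges which belong to some $G$ and have both endpoints in $W_G$ is therefore at most
\[
10Ln\big(10L\gamma r+\tfrac32\sqrt r\big)=p\big(100\gamma L^2+15L/\sqrt r\big).
\]
Every other edge of a set $G$ has at most one endpoint in $W_G$. There are $2p$ incidences between vertices and edges. The probability of covering $S_0$ is thus at most
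\[
\frac1{10}+\frac12\big(1+100\gamma L^2+15L/\sqrt r\big).\tag*{$\Box$}
\]

\section*{References}
\small

Abakumov, E. et al.\ (2013). The logarithmic Sobolev constant of the lamplighter. \emph{J. Math. Anal. Appl.} 399.

Arzhantseva, G., Guentner, E. and \v Spakula, J. (2012). Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.} 22.

Bogdanov, A. and Mossel, E. (2011). On extracting common random bits from correlated sources. \emph{IEEE Trans. Inform. Theory} 57.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.

B\"uhlmann, P., R\"utimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference} 143. arXiv:1209.5908.

Dai, R. and Barber, R. F. (2016). The knockoff filter for FDR control in group-sparse and multitask regression. \emph{Proc. ICML}.

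Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195.

Gablenz, P. and Sabatti, C. (2023). Catch me if you can: signal localization with knockoff e-values. arXiv:2306.09976.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. arXiv:2406.02628.

Indyk, P. and Motwani, R. (1998). Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{Proc. STOC}.

Larsen, K. G., Mathiasen, M. E., Pabbaraju, C. and Svendsen, C. (2026). The sample complexity of replicable realizable PAC learning. arXiv:2602.19552.

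Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inform. Theory} 67.

Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica} 8.

Meinshausen, N. (2008). Hierarchical testing of variable importance. \emph{Biometrika} 95.

Mohar, B. (1989). Isoperimetric numbers of graphs. \emph{J. Combin. Theory B} 47.

Motwani, R., Naor, A. and Panigrahy, R. (2007). Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.} 21.

Panigrahy, R. (2006). Entropy based nearest neighbor search in high dimensions. \emph{Proc. SODA}.

Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2011). Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory} 57.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

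Spector, A. and Janson, L. (2022). Controlled discovery and localization of signals via Bayesian linear programming. arXiv:2203.17208.

Wang, G., Sarkar, A., Carbonetto, P. and Stephens, M. (2020). A simple new approach to variable selection in regression, with application to genetic fine mapping. \emph{J. R. Stat. Soc. B} 82.

Zhang, G. (2026). Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944.

\end{document}
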